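\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=27mm]{geometry}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\Proof}{\noindent{\em Proof. }}
\newcommand{\EndProof}{\hfill$\square$\medskip}
\newcommand{\cT}{\mathcal T}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\cS}{\mathcal S}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cP}{\mathcal P}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Id}{\mathrm{Id}}

\begin{document}

\title{Volatility of volatility estimation on arbitrary sampling grids:\\
a feasible central limit theorem at the minimax rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the estimation of the integrated volatility of volatility from prices observed on an arbitrary grid, with or without microstructure noise. To each grid we attach a number $R$, computed from the observation times alone, and prove that the minimax root mean squared error lies between two constant multiples of $R$. The constants depend neither on the grid nor on the sample size. The estimator that attains this rate satisfies a feasible stable central limit theorem along every sequence of grids whose mesh $\rho(n)$ tends to zero. Without noise, $R$ is at most of the order $\rho(n)^{1/4}$ that appears in the central limit theorem of Toscano, Livieri, Mancino and Marmi, and it can be smaller by a power of $n$. For example, a gap of length $L$ in a regular grid gives $R\asymp n^{-1/4}+L^{3/2}$, whereas $\rho(n)^{1/4}=L^{1/4}$.
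\end{abstract}

\noindent{\bf Keywords:} volatility of volatility, irregular sampling, central limit theorem, minimax rate, microstructure noise.

\noindent{\bf JEL Classification:} C14, C58.

\section{Introduction}

The volatility of volatility measures how strongly the variance of an asset fluctuates, and it is needed both to calibrate stochastic volatility models and to assess the precision of spot volatility estimates. Since the variance is latent, it must be inferred by comparing the size of returns over nearby periods. How well this can be done depends on the position of the observation times. In transaction data these are far from regular: trades come in bursts, and records contain gaps.

Non-parametric estimators based on increments of the estimated spot variance go back to \cite{BNV}. For equally spaced data, \cite{Vetter} and \cite[Chapter 8.3]{ASJ} prove central limit theorems (CLTs) with error of order $n^{-1/4}$, the order of the parametric lower bound in \cite{Hoffmann}. In \cite{LLZ} the theory is extended to noisy prices with jumps, where the error is of order $n^{-1/8}$. Jumps of infinite variation are treated in \cite{LLYZ}. The corresponding minimax rates for regular sampling are found in \cite{Liu}, whose jump-free lower bound $n^{-1/4}$ also covers grids with spacings at least $c/n$. Irregular observation times enter the related theory of second-difference estimators in \cite{MZ,SMZ}; see also the references in \cite{Liu}. As far as we know, none of these works determines the best rate on a given grid, or gives a rate-optimal CLT with no condition on the times other than a vanishing mesh.

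Our starting point is \cite{TLMM}, where a bias-corrected version of the Fourier estimator of \cite{SCM} is studied. Its main result, Theorem 3.1, is a stable CLT for noise-free prices with error of order $\rho(n)^{1/4}$, where $\rho(n)$ is the largest spacing. The theorem is formulated for irregular grids, but its proof is carried out for equally spaced times. Thus two questions remain for a general grid: what is the best possible rate, and can one make inference at that rate?

This paper answers both. We define a functional $R$ of the grid and an estimator whose mean squared error is at most a constant times $R^2$. We prove that on no grid can any estimator do better, up to a constant. We then show that the studentized error is asymptotically standard normal as soon as $\rho(n)\to0$. The times need no limiting density, the spacings need not be comparable, and the rescaled variance need not converge. All three results hold also in the presence of independent, heteroskedastic microstructure noise, taken to be Gaussian in the lower bound. The largest spacing turns out to be a poor guide to the rate. For instance, a gap of length $n^{-1/6}$ leaves the error of order $n^{-1/4}$, although $\rho(n)^{1/4}=n^{-1/24}$.

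The estimator is built from one operation, which turns noisy readings of an It\^o process into noisy readings of its spot variance on a coarser grid. The cells of the coarser grid are chosen so that each carries an amount of information of order one, however the original times are arranged. Several ingredients are classical. Removing the effect of noise by combining products of increments at different lags underlies \cite{Zhang,BNHLS}. Weighting such products by their covariance under the signal is the principle of the locally best tests in \cite{NM}. The final averaging is a kriging rule, whose dual form is familiar from \cite{SY}. The lower bound conditions on the volatility path, as in \cite{Hoffmann}, and uses the standard Gaussian interpolation formula.

Section \ref{sec:def} gives the model and the estimator. Section \ref{sec:main} states the results, Section \ref{sec:ex} evaluates the rate for three sampling schemes, and Section \ref{sec:concl} concludes. Appendix A contains the proofs, which use some deterministic lemmas collected in Appendix B.

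\section{The estimator: assumptions and definition}
\label{sec:def}

The time window is $[0,1]$. Let $W=(W^1,\dots,W^d)$ be a standard Brownian motion with respect to a filtration $(\cF_t)$ satisfying the usual conditions. We assume the following.

\medskip
(A.I) The log-price $p$ and the variance $v=\sigma^2$ satisfy
\[
dp(t)=b(t)\,dt+\sigma(t)\,dW^1_t,\qquad dv(t)=\beta(t)\,dt+\gamma(t)\cdot dW_t .
\]

(A.II) The processes $b,\beta,\sigma$ and the $\mathbb R^d$-valued process $\gamma$ are continuous and adapted, and $\sigma>0$.

(A.III) We have $d\gamma(t)=\alpha(t)\,dt+\Xi(t)\,dW_t$, with $\alpha$ and $\Xi$ continuous and adapted.
\medskip

This is the model of \cite{TLMM}, written so as to allow a stochastic correlation between price and variance, and without moment conditions. Put $\gamma^2:=|\gamma|^2$. By It\^o's formula, $d\gamma^2=\alpha^*dt+\zeta\cdot dW$ with $\alpha^*$ and $\zeta$ continuous. The quantity to be estimated is
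\[
\Gamma:=\int_0^1\gamma^2(t)\,dt .
\]

Let $\cT=\{0=t_0<\dots<t_n=1\}$ be a deterministic grid, with $\Delta_i:=t_i-t_{i-1}$ and $\rho(n):=\max_i\Delta_i$. We treat two kinds of observations.

\medskip
(O.1) We observe $p(t_i)$, $0\le i\le n$.

(O.2) We observe $p(t_i)+\varepsilon_i$, $0\le i\le n$. The $\varepsilon_i$ are centered, mutually independent and independent of $\cF_1$. Their laws are unknown and may depend on $i$ and $n$, subject to $E\varepsilon_i^2\ge\eta^2>0$ and $E|\varepsilon_i|^q\le m_q<\infty$ for all $q\geq 2$.

\subsection{Coarsening a grid}

The \emph{cells} of a grid $\cU=\{0=u_0<\dots<u_N=1\}$ are the intervals $I_i=(u_{i-1},u_i]$. A \emph{run} is a union $B=(u_a,u_{a+m}]$ of consecutive cells. For a run, set
\begin{equation}\label{eq:H}
\ell_k:=u_{a+m-k}-u_{a+k-1}\quad(1\le k\le m/2),\qquad H(B):=\sum_{k\le m/2}(k-1)\,\ell_k^2 .
\end{equation}
Let $s_0=0$, and let $s_j$ be the first grid point after $s_{j-1}$ with $H((s_{j-1},s_j])\ge1$, for as long as such a point exists. This produces runs $B_j=(s_{j-1},s_j]$, $1\le j\le N'$, which we call \emph{blocks}. The coarsened grid is
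\[
\cS\cU:=\{s_0,\dots,s_{N'-1},1\}.
\]
Its cells are the blocks, the last of which is extended to time $1$.

Suppose that a statistic $Y_i$ is attached to each cell of $\cU$. For the block $B_j=(u_a,u_{a+m}]$ define
\begin{equation}\label{eq:lift}
(\cS Y)_j:=\frac1{H(B_j)}\sum_{1\le k<l\le m/2}\ell_l\,Z_kZ_l,\qquad Z_k:=Y_{a+m-k+1}-Y_{a+k}.
\end{equation}
If there is no block, we put $\cS\cU:=\{0,1\}$ and $(\cS Y)_1:=0$.

To understand (\ref{eq:lift}), think of $Y_i$ as the value $X(u_{i-1})$ of an It\^o process plus a centered error. The $Z_k$ are then noisy increments of $X$ over nested intervals of lengths $\ell_k$, and no two of them share an error. For $k<l$, the mean of $Z_kZ_l$ is close to $\ell_l$ times the spot variance of $X$, and (\ref{eq:lift}) is the least squares slope. No bias correction is required.

We apply this operation once in the absence of noise, and twice in its presence:
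\begin{align*}
\text{(O.1):}&\quad Y_i:=(p(t_i)-p(t_{i-1}))^2/\Delta_i, && \cT^*:=\cS\cT, && Y^*:=\cS Y;\\
\text{(O.2):}&\quad Y_i:=p(t_{i-1})+\varepsilon_{i-1}, && \cT^*:=\cS\cS\cT, && Y^*:=\cS\cS Y.
\end{align*}
Write $\cT^*=\{0=x_1<\dots<x_{J+1}=1\}$, $I_j^*:=(x_j,x_{j+1}]$ and $\delta:=\max_j|I^*_j|$. We call $x_1,\dots,x_J$ the \emph{nodes}. In both cases $Y^*_j$ is a noisy reading of $\gamma^2(x_j)$.

\subsection{The rate and the weights}

For $w\in\mathbb R^J$ with $\sum_jw_j=1$, let $G_w(t):=t-\sum_{j:\,x_j<t}w_j$. The \emph{rate of the grid} is the number $R=R(\cT)>0$ given by
\begin{equation}\label{eq:R}
R^2:=\min\Big\{\sum_{j=1}^Jw_j^2+\int_0^1G_w(t)^2dt\ :\ \sum_{j=1}^Jw_j=1\Big\}.
\end{equation}
The first term accounts for the errors in the readings, the second for the movements of $\gamma^2$ between the nodes. Note that $\cT^*$, and hence $R$, differs between (O.1) and (O.2). Let $w^0$ be the minimizer; its partial sums solve a tridiagonal linear system.

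Let $J':=2\lfloor J/2\rfloor$, and put $a_j:=(-1)^j/\sqrt{J'}$ for $j\le J'$ and $a_j:=0$ otherwise. For a fixed $\vartheta\in[0,1]$, our estimator is
\begin{equation}\label{eq:est}
\widehat\Gamma:=\sum_{j=1}^Jw_jY^*_j,\qquad w_j:=w_j^0+\vartheta Ra_j .
\end{equation}
From now on $w$ denotes these weights, and $G:=G_w$. The term in $\vartheta$ serves only to exclude a degenerate limit in the CLT, and $\vartheta$ may be as small as we please.

To estimate the variance, let $\widehat\gamma^2(t)$ be the average of the $Y_j^*$ over the $\lceil\delta^{-1/2}\rceil$ nodes nearest to $t$, with ties broken to the left. Let $M:=\lceil\delta^{-1/8}\rceil$. For $t\in(l/M,(l+1)/M]$ put
\[
\widehat\zeta^2(t):=M\sum_{i=1}^M\Big(\widehat\gamma^2\Big(\frac lM+\frac i{M^2}\Big)-\widehat\gamma^2\Big(\frac lM+\frac{i-1}{M^2}\Big)\Big)^2,
\]
and define
\begin{equation}\label{eq:Vhat}
\widehat V:=\sum_{j=1}^Jw_j^2\big(Y_j^*-\widehat\gamma^2(x_j)\big)^2+\int_0^1G(t)^2\,\widehat\zeta^2(t)\,dt .
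\end{equation}

\section{Central limit theorem and minimax rate}
\label{sec:main}

We first state the CLT. Along a sequence of grids, we add the index $n$ to the quantities defined above.

\begin{Theorem}\label{thm:CLT}
Assume (A.I)--(A.III) and either (O.1) or (O.2), and let $\vartheta\in(0,1]$. For every sequence of grids with $\rho(n)\to0$,
\[
\frac{\widehat\Gamma_n-\Gamma}{\sqrt{\widehat V_n}}\longrightarrow\mathcal N(0,1)
\]
$\cF_1$-stably in law, with limit independent of $\cF_1$. Moreover, $\widehat V_n/R_n^2$ and $R_n^2/\widehat V_n$ are $O_p(1)$.

The same conclusions hold for $\vartheta=0$ if $\zeta$ a.s.\ has no zero in $[0,1]$, or if $\liminf_nR_n^{-2}\sum_j(w_j^0)^2>0$.
\end{Theorem}

The next two theorems are non-asymptotic. Let $\cP(K)$ be the class of models satisfying (A.I)--(A.III) in which $|b|,|\beta|,\sigma,1/\sigma,|\gamma|,|\alpha|$ and $|\Xi|$ are bounded by $K$.

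\begin{Theorem}\label{thm:upper}
There is a constant $C$, depending only on $K$, $d$ and, under (O.2), on $(m_q)$, such that for every $n$, every grid $\cT$ and every $\vartheta\in[0,1]$,
\[
\sup_{\cP(K)}E\big[(\widehat\Gamma-\Gamma)^2\big]\le C\,R(\cT)^2 .
\]
\end{Theorem}

\begin{Theorem}\label{thm:lower}
Let $d\ge3$. Consider (O.1), or (O.2) with $\varepsilon_i\sim\mathcal N(0,\eta^2)$. There are an absolute constant $K_0$, a model in $\cP(K_0)$ and a constant $c>0$, depending at most on $\eta$, such that for every $n$, every grid $\cT$ and every measurable function $T$ of the observations,
\[
P\big(|T-\Gamma|\ge c\,R(\cT)\big)\ge\frac13 .
\]
\end{Theorem}

In the setting of Theorem \ref{thm:lower} we therefore have, for $K\ge K_0$ and uniformly over all grids,
\[
\inf_T\sup_{\cP(K)}E\big[(T-\Gamma)^2\big]\asymp R(\cT)^2 .
\]
The lower bound uses a single model, so it applies even to a statistician who knows the law of all the processes. The following proposition compares $R$ with simpler features of the grid.

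\begin{Proposition}\label{prop:R}
There is an absolute constant $C$ such that, for every grid,
\begin{align*}
\max\Big\{n^{-1/2},\ \frac1{12}\sum_i\Delta_i^3\Big\}&\le R^2\le C\sum_i\Delta_i^{3/2}\le C\rho(n)^{1/2}&&\text{under (O.1)},\\
\max\Big\{n^{-1/4},\ \frac1{12}\sum_i\Delta_i^3\Big\}&\le R^2\le C\sum_i\Delta_i^{5/4}\le C\rho(n)^{1/4}&&\text{under (O.2)}.
\end{align*}
In both cases, $1/J\le R^2\le4\delta/3$.
\end{Proposition}

\begin{Remark}\rm
Under (O.1), the error in Theorem \ref{thm:CLT} is always $O_p(\rho(n)^{1/4})$, which is the order in \cite[Theorem 3.1]{TLMM}. It is of strictly smaller order whenever $\sum_i\Delta_i^{3/2}=o(\rho(n)^{1/2})$. On regular grids we recover the orders $n^{-1/4}$ of \cite{Vetter,TLMM} and $n^{-1/8}$ of \cite{LLZ}, and no deterministic placement of $n$ observations improves on them. We make no claim that (\ref{eq:est}) has a smaller asymptotic variance than those estimators on regular grids.
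\end{Remark}

\begin{Remark}\rm
By conditioning, the results apply to random grids that are independent of $\cF_1$ and of the noise. In Theorem \ref{thm:CLT} it is then enough that $\rho(n)\to0$ in probability, as one sees by passing to a.s.\ convergent subsequences.
\end{Remark}

\section{Study of three sampling schemes}
\label{sec:ex}

\subsection{Poisson sampling}

Given their number, Poisson times are ordered independent uniform variables. Then $E\sum_i\Delta_i^2\le2/n$, and Jensen's inequality gives $E\sum_i\Delta_i^{1+\iota}\le(2/n)^\iota$ for $0<\iota\le1$. By Proposition \ref{prop:R}, the exact order of $R$ in probability is $n^{-1/4}$ under (O.1) and $n^{-1/8}$ under (O.2). Since $\rho(n)$ is of order $n^{-1}\log n$, the mesh fails to give the optimal rate even in this case.

\subsection{A gap in the data}

Delete consecutive points from the grid $\{i/n\}$, so as to create one cell of length $L=L_n\to0$. Under (O.1),
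\begin{equation}\label{eq:gap}
R\asymp n^{-1/4}+L^{3/2},\qquad\text{while}\qquad\rho(n)^{1/4}=L^{1/4}.
\end{equation}
The lower bound follows from Proposition \ref{prop:R}. For the upper bound, Lemma \ref{lem:grid}(ii)--(iii) shows that the cell of $\cT^*$ containing the gap has length $L'\le2L+24n^{-1/2}$, and that all other cells have length at most $24n^{-1/2}$. Give each of the latter a weight equal to its length. Spread the remaining weight $L'$ evenly over $\lceil n^{1/4}\rceil$ consecutive cells that include the exceptional one. The function $G_w$ of these weights is $O(L'+n^{-1/2})$ on a set of measure $O(L'+n^{-1/4})$, and $O(n^{-1/2})$ elsewhere. Hence
\[
R^2\le C\big(n^{-1/2}+L'^2n^{-1/4}+L'^3\big),
\]
and (\ref{eq:gap}) follows because $L'^2n^{-1/4}\le L'^3+n^{-3/4}$. Thus a gap affects the rate only when it is much longer than $n^{-1/6}$.

\subsection{Trading in bursts}

Let $n=mk$ with $m\to\infty$. Take $t_n=1$ and $t_{lk+i}=l/m+i/n^2$ for $0\le l<m$, $0\le i<k$. This gives $m$ bursts of $k$ observations, each followed by a long cell. Under (O.1),
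\[
R\asymp n^{-1/4}+m^{-1/2},\qquad\text{while}\qquad\rho(n)^{1/4}\sim m^{-1/4}.
\]
Indeed, a run without a long cell has $H\le(k/n)^4<1$. So $J\le m$, and Proposition \ref{prop:R} gives the lower bound. A run with $r\ge16$ long cells has $\ell_j\ge r/(4m)$ for $j\le rk/8$, so that $H\ge c\,r^4k^2/m^2$. Runs with $H<1$ therefore have length $O(m^{-1}+n^{-1/2})$. The upper bound follows from Lemma \ref{lem:grid}(ii) and $R^2\le4\delta/3$.

\section{Conclusions}
\label{sec:concl}

We have determined, up to constants, the minimax risk for the integrated volatility of volatility on every sampling grid, with and without noise. The estimator attaining it yields asymptotically exact confidence intervals, whose length is of the optimal order, whenever the mesh tends to zero.

The results concern continuous prices and exogenous observation times. Jumps, endogenous times, the sharp constant on a general grid and the finite-sample behavior of the confidence intervals are not studied here.

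\section{Appendix A: proofs}

We write $\|\cdot\|_q$ for the $L^q(P)$ norm, and $\|\cdot\|_F$ and $\|\cdot\|_{op}$ for the Frobenius and operator norms. We repeatedly use the following consequence of Burkholder's inequality. For $q\ge2$ and martingale differences $\xi_i$ with values in a Euclidean space,
\begin{equation}\label{eq:burk}
\Big\|\sum_i\xi_i\Big\|_q^2\le C_q\sum_i\|\xi_i\|_q^2,
\end{equation}
where $C_q$ does not depend on the dimension.

\begin{Remark}\label{rem:loc}\rm
(Localization.) Let $\Omega_k$ be the event that $|b|,|\beta|,v,1/v,|\gamma|,|\alpha|,|\Xi|$ stay below $k$ on $[0,1]$. Then $P(\Omega_k)\to1$. Let $\Psi$ denote, in any dimension, a smooth compactly supported map equal to the identity on the ball of radius $k$. Let $\Phi:\mathbb R\to[1/(2k),2k]$ be smooth, with bounded derivatives, and equal to the identity on $[1/k,k]$. Define
\begin{gather*}
\tilde\gamma:=\Psi\Big(\gamma(0)+\int_0^\cdot\Psi(\alpha)dt+\int_0^\cdot\Psi(\Xi)dW\Big),\qquad
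U:=v(0)+\int_0^\cdot\Psi(\beta)dt+\int_0^\cdot\tilde\gamma\cdot dW,\\
v^{(k)}:=\Phi(U),\qquad p^{(k)}:=p(0)+\int_0^\cdot\Psi(b)dt+\int_0^\cdot\sqrt{v^{(k)}}\,dW^1 .
\end{gather*}
The diffusion vector of $v^{(k)}$ is $\Phi'(U)\tilde\gamma$. By It\^o's formula this model belongs to some $\cP(K)$. By the local property of stochastic integrals it coincides with the original model a.s.\ on $\Omega_k$.
\end{Remark}

Until the last paragraph of Step III we work with a model in $\cP(K)$. Then $\theta:=(\sigma,\gamma)$ is a bounded It\^o process with bounded coefficients. Constants $C,C_q$ depend only on $q,K,d$ and the noise moments. The notation $O(x)$ stands for a random variable whose $L^q$ norm is at most $C_qx$ for every $q\ge2$. The symbol $\omega_q$ denotes a non-decreasing function, bounded by $C_q$, with $\omega_q(0+)=0$. It may change from line to line and may depend on the model, but not on the grid. By bounded convergence, $\|b(t)-b(s)\|_q\le\omega_q(|t-s|)$, and likewise for $\beta$ and $\zeta$.

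\subsection{Preliminary decomposition}

Under (O.1) put $\varepsilon_i=0$. Let $\cG_t:=\cF_t\vee\sigma(\varepsilon_{i-1}:i\geq1,\ t_i\le t)$ and $E_t:=E[\,\cdot\mid\cG_t]$. For points $s<u$ of $\cT$, the \emph{innovations} of $(s,u]$ are the increments of $W$ on $[s,u]$ and the $\varepsilon_{i-1}$ with $s<t_i\le u$. They are $\cG_u$-measurable and independent of $\cG_s$.

Let $\cU\subset\cT$ be a grid with cells $I_i=(u_{i-1},u_i]$. We call $(Y_i)$ a \emph{proxy} of a process $X$ on $\cU$ if
\begin{equation}\label{eq:proxy}
Y_i=X(u_{i-1})+e_i(\theta(u_{i-1}))+r_i,
\end{equation}
where the following two conditions hold.
\begin{itemize}
\item[(P1)] $e_i(y)$ is a polynomial in $y=(y_0,\dots,y_d)$ of degree at most $C$. Its coefficients are functions of the innovations of $I_i$. They are centered, $O(1)$, and uncorrelated with every Wiener integral, that is, with every integral of a deterministic $L^2$ function against $W$.
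\item[(P2)] $r_i$ is $\cG_{u_i}$-measurable and $O(|I_i|^{1/2})$, and $\bar r_i:=E_{u_{i-1}}r_i$ satisfies $\|\bar r_i\|_q\le|I_i|^{1/2}\omega_q(|I_i|)$ for all $q\ge2$.
\end{itemize}
The proxy has \emph{floor} $c$ if $E[e_i(y)^2]\ge c$ for all $i$ and all $y$ with $y_0\ge1/K$.

Under (O.2), the initial statistics $Y_i$ are a proxy of $p$ with $e_i=\varepsilon_{i-1}$, $r_i=0$ and floor $\eta^2$.

Under (O.1), they are a proxy of $v$. To see this, let $s=t_{i-1}$ and let $\Delta_iW^1$ be the increment of $W^1$ over $I_i$. The return equals $\sigma(s)\Delta_iW^1+\varrho$, where
\[
\varrho=\int_{I_i}b\,dt+\int_{I_i}(\sigma(t)-\sigma(s))\,dW^1_t=O(\Delta_i).
\]
So (\ref{eq:proxy}) holds with $e_i(y)=y_0^2\big((\Delta_iW^1)^2/\Delta_i-1\big)$ and $r_i=(2\sigma(s)\Delta_iW^1\varrho+\varrho^2)/\Delta_i$. Condition (P1) is clear, and the floor is $2K^{-4}$. Condition (P2) follows from
\[
E_s[\Delta_iW^1\varrho]=E_s\Big[\Delta_iW^1\int_{I_i}(b(t)-b(s))dt\Big]+\int_{I_i}E_s[\sigma(t)-\sigma(s)]\,dt,
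\]
whose $L^q$ norm is at most $\Delta_i^{3/2}\omega_q(\Delta_i)$.

The next lemma shows that (\ref{eq:lift}) preserves this structure on every grid.

\begin{Lemma}\label{lem:lift}
If $Y$ is a proxy of $p$ (resp.\ $v$) on $\cU$, then $\cS Y$ is a proxy of $v$ (resp.\ $\gamma^2$) on $\cS\cU$. If $Y$ has floor $c$ and $\cU$ has at least one block, then $\cS Y$ has floor $c^2$.
\end{Lemma}

\Proof Write $X$ for $p$ or $v$, and $dX=\mathfrak b\,dt+\nu\cdot dW$. Here $\nu$ is a linear function of $\theta$, and we must show that $\cS Y$ is a proxy of $|\nu|^2$. If there is no block, the only cell has length $1$, and we take the zero polynomial and the remainder $-|\nu(0)|^2$.

Otherwise fix a block $B=(s,u]$ of length $h$. It is enough to verify (P1)--(P2) with $B$ in place of the corresponding cell of $\cS\cU$, since that cell contains $B$ and has the same left endpoint. Number the cells of $B$ as $I_1,\dots,I_m$, so that $u_0=s$, and put $h_i:=|I_i|$. By Lemma \ref{lem:grid}(i), $H:=H(B)\in[1,3)$.

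\smallskip
\emph{(a) Matrix notation.} For $k,l\le m/2$ define
\[
A_{kl}:=\ell_{k\vee l}1_{\{k\ne l\}},\qquad(\phi_i)_k:=1_{\{k\le i\le m-k\}},\qquad(\psi_i)_k:=1_{\{i=m-k+1\}}-1_{\{i=k\}} .
\]
The statistic (\ref{eq:lift}) equals $Z^\top AZ/(2H)$, where
\[
Z=\sum_i\big[\phi_i\,(X(u_i)-X(u_{i-1}))+\psi_i\,(Y_i-X(u_{i-1}))\big].
\]
We have $\|A\|_F^2=2H$ and $\sum_i\psi_i\psi_i^\top=2\,\Id$. The matrix $S:=\sum_ih_i\phi_i\phi_i^\top$ has entries $\ell_{k\vee l}$, so $\|S\|_F^2=\sum_k(2k-1)\ell_k^2\le1+3H$. Thus $Q:=S+2\,\Id$ satisfies $\|Q\|_{op}\le6$, and
\begin{equation}\label{eq:traces}
\tr(AQA)+\tr(QAQA)\le C .
\end{equation}
Put $\pi_i:=\phi_i^\top A\phi_i$ and $\lambda_i:=\phi_i^\top A\psi_i$. If $\psi_i$ is supported on coordinate $k$, then $|\lambda_i|=(k-1)\ell_k$. Since $\ell_k$ decreases in $k$, we have $H\ge\ell_k^2k(k-1)/2$. Therefore
\begin{equation}\label{eq:diag}
\psi_i^\top A\psi_i=0,\qquad\pi_i\ge0,\qquad\sum_i\pi_ih_i=\tr(AS)=2H,\qquad|\lambda_i|\le\sqrt6 .
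\end{equation}
We also get $\ell_k\le\min(h,4/k)$, whence
\begin{equation}\label{eq:ell}
\sum_k\ell_k^2\le\int_0^\infty\min(h,4/x)^2dx=8h .
\end{equation}

\emph{(b) Splitting $Z$.} Write $Z=Z^0+Z^1+Z^2$. For $x\in\{0,1\}$ we take $Z^x=\sum_i\xi_i^x$ and $\xi_i^x=\phi_i\mu_i^x+\psi_i\chi_i^x$, with the martingale differences
\begin{align*}
\mu_i^0&:=\nu(s)\cdot\Delta_iW,&\chi_i^0&:=e_i(\theta(s)),\\
\mu_i^1&:=\int_{I_i}(\nu(t)-\nu(s))\cdot dW_t,&\chi_i^1&:=e_i(\theta(u_{i-1}))-e_i(\theta(s))+r_i-\bar r_i .
\end{align*}
They satisfy $\mu_i^x=O(h^{x/2}h_i^{1/2})$ and $\chi_i^x=O(h^{x/2})$. The rest is $Z^2=\sum_i(\phi_i\int_{I_i}\mathfrak b\,dt+\psi_i\bar r_i)$. Its $k$-th coordinate consists of the integral of $\mathfrak b$ over an interval of length $\ell_k$ and of two of the $\bar r_i$. With $\ell:=(\ell_k)_k$, Minkowski's inequality, (\ref{eq:ell}) and (P2) give
\begin{equation}\label{eq:Z2}
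|Z^2|=O(h^{1/2}),\qquad\|Z^2-\mathfrak b(s)\ell\|_q\le h^{1/2}\omega_q(h).
\end{equation}

\emph{(c) Bilinear estimates.} Let $x,x'\in\{0,1\}$. By (\ref{eq:burk}) and (\ref{eq:traces}),
\begin{equation}\label{eq:AZ}
\|AZ^x\|_q^2\le C_qh^x\tr(AQA)\le C_qh^x .
\end{equation}
Next apply (\ref{eq:burk}) in the index $i$, then H\"older's inequality, then (\ref{eq:burk}) in the index $j$. This yields
\begin{equation}\label{eq:off}
\Big\|\sum_{j<i}(\xi_i^x)^\top A\xi_j^{x'}\Big\|_q^2
\le C_qh^{x+x'}\sum_i\big(h_i\phi_i^\top AQA\phi_i+\psi_i^\top AQA\psi_i\big)\le C_qh^{x+x'},
\end{equation}
because the last sum equals $\tr(QAQA)$. The double sum in (\ref{eq:off}) has zero $E_s$-mean. By (\ref{eq:diag}), the diagonal terms are
\[
(\xi_i^x)^\top A\xi_i^{x'}=\pi_i\mu_i^x\mu_i^{x'}+\lambda_i(\mu_i^x\chi_i^{x'}+\mu_i^{x'}\chi_i^x),
\qquad\text{and}\qquad\sum_i\pi_i\mu_i^x\mu_i^{x'}=O(h^{(x+x')/2}).
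\]
Up to $O(h_i)$, the variable $\mu_i^x$ is a linear form in $\Delta_iW$. Up to $O(h_i^{1/2})$, the variable $\chi_i^{x'}$ is a linear form in the coefficients of $e_i$. Both forms have bounded $\cG_{u_{i-1}}$-measurable weights. So (P1) gives $E_{u_{i-1}}[\mu_i^x\chi_i^{x'}]=O(h_i)$. Subtracting these conditional means and using (\ref{eq:burk}), we obtain
\begin{equation}\label{eq:cross}
\sum_i\lambda_i\mu_i^x\chi_i^{x'}=O(h^{(x+x'+1)/2}+h),\qquad E_s\sum_i\lambda_i\mu_i^x\chi_i^{x'}=O(h).
\end{equation}
Together, these estimates show that $(Z^x)^\top AZ^{x'}=O(h^{(x+x')/2})$.

\smallskip
\emph{(d) The leading term.} Let $\mu_i(y)$ and $\xi_i(y)$ be $\mu_i^0$ and $\xi_i^0$ with $\theta(s)$ replaced by a deterministic $y$. Define
\begin{equation}\label{eq:eprime}
2H\,e'(y):=2\sum_{j<i}\xi_i(y)^\top A\xi_j(y)+\sum_i\pi_i\big(\mu_i(y)^2-E\mu_i(y)^2\big).
\end{equation}
This is a centered polynomial of bounded degree, built from the innovations of $B$. The estimates in (c) show that it is $O(1)$ uniformly in $|y|\le1$. Its coefficients are fixed linear combinations of finitely many such values, so they are $O(1)$ too.

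A product of centered innovations of two different cells is uncorrelated with any function of the innovations of one cell, and with the increments of $W$ outside $B$. Hence the first sum in (\ref{eq:eprime}) is uncorrelated with Wiener integrals and with the second sum. The second sum is even in $W$, so it is also uncorrelated with Wiener integrals. This proves (P1).

By independence and $E[\mu_i(y)e_i(y)]=0$, the products $\mu_i\mu_j$, $\mu_ie_j$, $e_i\mu_j$, $e_ie_j$, for $j<i$, are pairwise uncorrelated. Keeping only the last kind, we get for $y_0\geq1/K$
\[
E[e'(y)^2]\ge\frac{c^2}{H^2}\sum_{j<i}(\psi_i^\top A\psi_j)^2=\frac{4c^2}H\ge c^2 .
\]

\emph{(e) The remainder.} Since $\sum_i\pi_ih_i=2H$, we have $Z^\top AZ/(2H)=|\nu(s)|^2+e'(\theta(s))+r'$, where
\[
Hr'=\sum_i\lambda_i\mu_i^0\chi_i^0+(Z^0)^\top AZ^1+(Z^0)^\top AZ^2+\tfrac12(Z^1+Z^2)^\top A(Z^1+Z^2).
\]
By (c) and (\ref{eq:Z2}), the first three terms are $O(h^{1/2})$ and the fourth is $O(h)$. It remains to bound the $E_s$-means of the first three. That of the first is $O(h)$ by (\ref{eq:cross}). That of the second equals
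\[
\sum_i\pi_i\int_{I_i}\nu(s)\cdot E_s[\nu(t)-\nu(s)]\,dt+O(h)=O(h),
\]
because $\nu$ has bounded drift. In the third we may replace $Z^2$ by $Z^2-\mathfrak b(s)\ell$, as $E_sZ^0=0$. Then (\ref{eq:Z2}) and (\ref{eq:AZ}) give the bound $h^{1/2}\omega_q(h)$. This proves (P2). \EndProof

In both observation schemes, $Y^*$ is thus a proxy of $\gamma^2$ on $\cT^*$. From now on $e_j$ and $r_j$ refer to this proxy. Since $\sum_jw_j=1$, integration by parts gives $\sum_jw_j\gamma^2(x_j)-\Gamma=\int_0^1G\,d\gamma^2$. With $\bar w_j:=w_j/R$ and $\bar G:=G/R$, we arrive at
\begin{gather}
\frac{\widehat\Gamma-\Gamma}R=T_n+\sum_j\bar w_jr_j+\int_0^1\bar G\alpha^*dt,\label{eq:dec}\\
T_n:=\sum_j\bar w_je_j(\theta(x_j))+\int_0^1\bar G\,\zeta\cdot dW .\nonumber
\end{gather}

\subsection{Step I. The remainder terms and the proof of Theorem \ref{thm:upper}}

By Lemma \ref{lem:weights}(ii), $\sum_j\bar w_j^2+\int\bar G^2\le9$. Hence $\|T_n\|_2\le C$, and the last integral in (\ref{eq:dec}) is bounded by $C$. Splitting $r_j=(r_j-\bar r_j)+\bar r_j$ and using the Cauchy--Schwarz inequality,
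\[
\Big\|\sum_j\bar w_jr_j\Big\|_2\le C\delta^{1/2}+\omega_2(\delta)\sum_j|\bar w_j|\,|I_j^*|^{1/2}\le C\delta^{1/2}+3\,\omega_2(\delta).
\]
Since $\omega_2\le C$, Theorem \ref{thm:upper} follows.

Now let $\rho(n)\to0$. By Lemma \ref{lem:grid}(iv), $\delta\to0$. By Lemma \ref{lem:weights}(iii),
\begin{equation}\label{eq:weak}
\max_j|\bar w_j|\to0,\qquad\bar G\to0\ \text{ weakly in }L^2[0,1].
\end{equation}
So $\int\bar G\alpha^*dt\to0$ for every path, and $(\widehat\Gamma-\Gamma)/R=T_n+o_p(1)$.

\subsection{Step II. Stable convergence}

Put $\varsigma_j(y):=E[e_j(y)^2]$ and
\[
V_n:=\sum_j\bar w_j^2\,\varsigma_j(\theta(x_j))+\int_0^1\bar G^2|\zeta|^2dt .
\]
We claim that, for every real $x$ and every bounded $\cF_1$-measurable $F$,
\begin{equation}\label{eq:cf}
E\big[F\big(e^{{\rm i}xT_n}-e^{-x^2V_n/2}\big)\big]\to0 .
\end{equation}

Fix an integer $L$. On each cell $I_j^*$, replace $\theta(x_j)$ and $\zeta(t)$ by the values of $\theta$ and $\zeta$ at time $\lfloor Lx_j\rfloor/L$. Call the resulting quantities $T_n^L$ and $V_n^L$. By orthogonality of martingale differences,
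\[
\|T_n-T_n^L\|_2+\|V_n-V_n^L\|_2\le\omega_2(1/L+\delta).
\]
It is therefore enough to prove (\ref{eq:cf}) for $T_n^L$ and $V_n^L$.

We can write $T_n^L=\Theta\cdot S_n$. The vector $\Theta$ lists the monomials in $\theta(l/L)$ and the coordinates of $\zeta(l/L)$, for $0\le l<L$; it is bounded and does not depend on $n$. The vector $S_n$ is a sum of independent centered terms, one for each cell, which are functions of the innovations. Its covariance matrix $\Sigma_n$ is bounded, and $V_n^L=\Theta^\top\Sigma_n\Theta$ by (P1). Arguing along subsequences, we may assume that $\Sigma_n\to\Sigma$.

Fix a deterministic vector $z$ and $h\in L^2([0,1];\mathbb R^d)$; in this paragraph constants may depend on them. Then
\[
z\cdot S_n+\int_0^1h\cdot dW=\sum_j(\mathfrak e_j+\mathfrak g_j),
\]
where the pairs $(\mathfrak e_j,\mathfrak g_j)$ are independent and centered, $\mathfrak g_j$ is a Wiener integral over $I_j^*$, $\|\mathfrak e_j\|_3\le C|\bar w_j|$ and $E[\mathfrak e_j\mathfrak g_j]=0$. Expand $e^{{\rm i}\mathfrak e_j}$ to second order, and use
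\[
E[\mathfrak e_je^{{\rm i}\mathfrak g_j}]=E[\mathfrak e_j(e^{{\rm i}\mathfrak g_j}-1-{\rm i}\mathfrak g_j)],\qquad
\big|E[\mathfrak e_j^2e^{{\rm i}\mathfrak g_j}]-E[\mathfrak e_j^2]E[e^{{\rm i}\mathfrak g_j}]\big|\le2\|\mathfrak e_j\|_3^2\|\mathfrak g_j\|_3 .
\]
This gives
\[
\Big|Ee^{{\rm i}(\mathfrak e_j+\mathfrak g_j)}-e^{-E(\mathfrak e_j+\mathfrak g_j)^2/2}\Big|\le C\|\mathfrak e_j\|_3\big(\|\mathfrak e_j\|_3^2+\|\mathfrak g_j\|_3^2\big).
\]
The sum over $j$ of the right-hand sides is at most $C\max_j|\bar w_j|$, which tends to zero. The union of the cells with $\lfloor Lx_j\rfloor=l$ differs from $(l/L,(l+1)/L]$ by a set of measure at most $2\delta$. So the covariance between $z\cdot S_n$ and $\int h\cdot dW$ tends to zero by (\ref{eq:weak}). Consequently
\begin{equation}\label{eq:mix}
E[Fe^{{\rm i}z\cdot S_n}]\to e^{-z^\top\Sigma z/2}E[F]
\end{equation}
for $F=\exp({\rm i}\int h\cdot dW)$.

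These variables are total in $L^2(\sigma(W))$. Moreover $E[e^{{\rm i}z\cdot S_n}\mid\cF_1]$ is $\sigma(W)$-measurable, since the noise is independent of $\cF_1$. Hence (\ref{eq:mix}) holds for all bounded $\cF_1$-measurable $F$. Thus $S_n$ converges stably to an $\mathcal N(0,\Sigma)$ vector independent of $\cF_1$. As $\Theta$ is $\cF_1$-measurable, (\ref{eq:cf}) follows.

\subsection{Step III. The variance estimator and the proof of Theorem \ref{thm:CLT}}

Let $k=\lceil\delta^{-1/2}\rceil$; note that $k\le J$ because $J\ge1/\delta$. The $k$ nodes nearest to $t$ lie within distance $k\delta$ of $t$. By (\ref{eq:proxy}),
\begin{equation}\label{eq:spot}
\sup_t\|\widehat\gamma^2(t)-\gamma^2(t)\|_2\le C\big(k^{-1/2}+(k\delta)^{1/2}\big)\le C\delta^{1/4}.
\end{equation}
So $Y_j^*-\widehat\gamma^2(x_j)$ differs from $e_j(\theta(x_j))$ by at most $C\delta^{1/4}$ in $L^2$. Further, $\sum_j\bar w_j^2\big(e_j(\theta(x_j))^2-\varsigma_j(\theta(x_j))\big)$ is a sum of martingale differences, with variance at most $C\sum_j\bar w_j^4\to0$. This deals with the first term of (\ref{eq:Vhat}).

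For the second term, define $\tilde\zeta^2$ as $\widehat\zeta^2$, with $\gamma^2$ in place of $\widehat\gamma^2$. By (\ref{eq:spot}), the square roots of $\widehat\zeta^2(t)$ and $\tilde\zeta^2(t)$ differ by at most $CM\delta^{1/4}\to0$ in $L^2$. It\^o's formula for the squared increments of $\gamma^2$ gives
\[
\big\|\tilde\zeta^2(t)-|\zeta(t)|^2\big\|_2\le CM^{-1/2}+\omega_2(1/M).
\]
Therefore $\sup_tE\big|\widehat\zeta^2(t)-|\zeta(t)|^2\big|\to0$, and we conclude that
\begin{equation}\label{eq:Vcons}
\widehat V/R^2-V_n\to0\quad\text{in }L^1 .
\end{equation}

The $\varsigma_j$ are polynomials with bounded degrees and coefficients. So $V_n$ is a sum of finitely many integrals of fixed continuous processes against deterministic signed measures of bounded total variation. By weak compactness of these measures, every subsequence has a further subsequence along which $V_n$ converges a.s.\ to a finite limit $V$. By Step I, (\ref{eq:cf}) and (\ref{eq:Vcons}), along that subsequence
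\begin{equation}\label{eq:joint}
\big((\widehat\Gamma-\Gamma)/R,\ \widehat V/R^2\big)\to\big(\sqrt V\,\mathcal N,\ V\big)\quad\text{stably},
\end{equation}
with $\mathcal N$ standard normal and independent of $\cF_1$.

For large $n$ we have $\delta<1$, so every coarsening step produces at least one block. By Lemma \ref{lem:lift}, $Y^*$ then has a floor $c>0$ independent of $n$, and
\[
V_n\ge c\sum_j\bar w_j^2+\min_t|\zeta(t)|^2\int_0^1\bar G^2dt .
\]
If $\vartheta>0$, Lemma \ref{lem:weights}(iii) gives $V\ge c\vartheta^2$. If $\vartheta=0$, then $\sum_j\bar w_j^2+\int\bar G^2=1$. In that case $V>0$ wherever $\zeta$ has no zero, and $V>0$ everywhere if $\liminf_n\sum_j\bar w_j^2>0$.

Finally, take any model satisfying (A.I)--(A.III), and apply (\ref{eq:joint}) to the localized model of Remark \ref{rem:loc}. Under each of the hypotheses of Theorem \ref{thm:CLT} we have $V>0$ a.s.\ on $\Omega_k$. So the conclusions of the theorem hold in restriction to $\Omega_k$, along a further subsequence of every subsequence, and hence along the whole sequence. Letting $k\to\infty$ completes the proof. \EndProof

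\subsection{Proof of Theorem \ref{thm:lower}}

In this subsection constants depend at most on $\eta$. Fix a smooth $\Phi:\mathbb R\to[1/2,2]$ with bounded derivatives, such that $\Phi'>0$ and $\Phi(x)=x$ on $[3/4,5/4]$. Let $\mathsf w:=N_0+W^3$, where $N_0$ is an $\cF_0$-measurable standard normal variable. For $\kappa\in(0,1]$ consider the model
\begin{equation}\label{eq:model}
a:=\Phi(1+\kappa\mathsf w),\qquad U:=1+\kappa\int_0^\cdot\sqrt a\,dW^2,\qquad v:=\Phi(U),\qquad p:=\int_0^\cdot\sqrt v\,dW^1 .
\end{equation}
By It\^o's formula it belongs to $\cP(K_0)$ for an absolute $K_0$, and $\gamma^2=\kappa^2\Phi'(U)^2a$. By Doob's inequality we can fix $\kappa$ so that, with probability at least $11/12$, both $U$ and $1+\kappa\mathsf w$ stay in $[3/4,5/4]$. On that event,
\begin{equation}\label{eq:Gamma0}
\Gamma=\Gamma_0(\mathsf w):=\kappa^2\int_0^1(1+\kappa\mathsf w(t))\,dt .
\end{equation}

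For a grid $\cU$, a function $h$ on $[0,1]$ and a kernel $\mathsf k$ on $[0,1]^2$, define
\[
|h|_\cU^2:=\sum_I\sup_Ih^2,\qquad|\mathsf k|_\cU^2:=\sum_{I,I'}\sup_{I\times I'}\mathsf k^2,
\]
where the sums run over the cells of $\cU$. Let $P_a$ be the law of the observations given the path $a$. The main task is to prove that, for all continuous $a,\tilde a:[0,1]\to[1/2,2]$,
\begin{equation}\label{eq:TV}
\|P_a-P_{\tilde a}\|_{TV}\le C\,|a-\tilde a|_{\cT^*}.
\end{equation}
Put $\cV:=\cT$ under (O.1) and $\cV:=\cS\cT$ under (O.2), so that $\cT^*=\cS\cV$ in both cases.

\medskip
\emph{(a) The information about $v$.} Take as data the vector of returns under (O.1), and the vector of noisy prices under (O.2). Given $v$, this vector is centered Gaussian with covariance
\[
\Sigma(v)=\Sigma_0+\int_0^1v(t)z_tz_t^\top dt .
\]
Under (O.1), $\Sigma_0=0$ and $(z_t)_i=1_{\{t_{i-1}<t\le t_i\}}$. Under (O.2), $\Sigma_0=\eta^2\Id$ and $(z_t)_i=1_{\{t\le t_i\}}$. Fix a path $v\ge1/2$, and write $\Sigma=\Sigma(v)$ and $y_t:=\Sigma^{-1/2}z_t$. For cells $I,I'$ of $\cV$ put
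\[
\mathbf J_{II'}:=\int_I\int_{I'}(y_s\cdot y_t)^2\,ds\,dt .
\]
We claim that
\begin{equation}\label{eq:J}
\|\mathbf J\|_{op}\le C .
\end{equation}
Under (O.1), $\mathbf J$ is diagonal with entries $(\Delta_i/\int_{t_{i-1}}^{t_i}v)^2\le4$.

Under (O.2), identify a vector $h=(h_I)$ with a step function. Then
\[
h^\top\mathbf Jh=\Big\|\Sigma^{-1/2}\int_0^1h(t)z_tz_t^\top dt\ \Sigma^{-1/2}\Big\|_F^2 .
\]
Split the cells of $\cV=\cS\cT$ into the pieces $D$ given by Lemma \ref{lem:pieces} for the grid $\cT$. Let $h_D$ be the value of $h$ on $D$, and $\bar z_D$ the mean of $z_t$ over $D$. Then
\[
\int_0^1h(t)z_tz_t^\top dt=\sum_Dh_D|D|\,\bar z_D\bar z_D^\top+\sum_Dh_D\mathsf K_D,\qquad
\mathsf K_D:=\int_D(z_t-\bar z_D)(z_t-\bar z_D)^\top dt .
\]
Let $\mathsf P$ be the matrix with columns $|D|^{1/2}\bar z_D$. Since $\Sigma\ge\mathsf P\mathsf P^\top/2$, we have $\|\Sigma^{-1/2}\mathsf P\|_{op}^2\le2$. So the first sum contributes at most $2(\sum_Dh_D^2)^{1/2}$ to the Frobenius norm.

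The entry $(i,i')$ of $\mathsf K_D$ vanishes unless $t_i$ and $t_{i'}$ are interior to $D$. In that case it is the covariance of a Brownian bridge on $D$, and so is at most $\min(|t_i-c_D|,|t_{i'}-c_D|)$. The $\mathsf K_D$ therefore have disjoint supports, and $\|\mathsf K_D\|_F^2\le12$ by Lemma \ref{lem:pieces}. Since $\Sigma\ge\eta^2\Id$, the second sum contributes at most $\eta^{-2}(12\sum_Dh_D^2)^{1/2}$. As $\sum_Dh_D^2\le6\sum_Ih_I^2$, this proves (\ref{eq:J}).

\medskip
\emph{(b) Two derivative bounds.} Fix a measurable function $\varphi$ of the data with $|\varphi|\le1$. For $x\in C[0,1]$, let $F(x)$ be the mean of $\varphi$ under $\mathcal N(0,\Sigma(\Phi\circ x))$. For a fixed grid these covariances lie in a compact set of positive definite matrices. So $F$ is smooth, with bounded derivatives.

The derivative of a Gaussian density with respect to its covariance, in the direction $zz^\top$, is obtained by applying $\frac12(z\cdot\nabla)^2$ to it. Let $\mathfrak n$ be the standard Gaussian density, $N$ a vector with this density, and $\mathcal H_j:=(\nabla^j\mathfrak n/\mathfrak n)(N)$. By orthogonality of the Hermite polynomials, $E\langle\mathsf T,\mathcal H_j\rangle^2\le j!\,\|\mathsf T\|_F^2$ for every tensor $\mathsf T$ of order $j$. With $\Sigma$ and $y_t$ computed at $v=\Phi\circ x$, and $\varphi_N:=\varphi(\Sigma^{1/2}N)$, the chain rule gives
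\begin{align*}
F'(x)[h]&=\tfrac12E\Big[\varphi_N\Big\langle\int\Phi'(x_t)h(t)\,y_t^{\otimes2}dt,\ \mathcal H_2\Big\rangle\Big],\\
F''(x)[\mathsf k]&=\tfrac14E\Big[\varphi_N\Big\langle\iint\Phi'(x_s)\Phi'(x_t)\mathsf k(s,t)\,y_s^{\otimes2}\otimes y_t^{\otimes2}ds\,dt,\ \mathcal H_4\Big\rangle\Big]\\
&\quad+\tfrac12E\Big[\varphi_N\Big\langle\int\Phi''(x_t)\mathsf k(t,t)\,y_t^{\otimes2}dt,\ \mathcal H_2\Big\rangle\Big].
\end{align*}
The second formula is the second derivative when $\mathsf k=h\otimes h'$, and it defines $F''(x)[\mathsf k]$ for all continuous kernels.

Let $\bar h_I:=\sup_I|h|$ and $\bar{\mathsf k}_{II'}:=\sup_{I\times I'}|\mathsf k|$. Because $\langle y_s^{\otimes2},y_t^{\otimes2}\rangle=(y_s\cdot y_t)^2$ is non-negative, the squared norms of the first two tensors are at most $C\bar h^\top\mathbf J\bar h$ and $C\tr(\bar{\mathsf k}\mathbf J\bar{\mathsf k}^\top\mathbf J)$. The third tensor is bounded like the first. By (\ref{eq:J}),
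\begin{equation}\label{eq:F}
|F'(x)[h]|\le C|h|_\cV,\qquad|F''(x)[\mathsf k]|\le C|\mathsf k|_\cV .
\end{equation}

Let $\mathsf B$ and $\tilde{\mathsf B}$ be independent, centered, continuous Gaussian processes with covariances $\mathsf k$ and $\tilde{\mathsf k}$. The Gaussian interpolation formula states that
\[
EF(x+\mathsf B)-EF(x+\tilde{\mathsf B})=\frac12\int_0^1E\,F''\big(x+\sqrt u\,\mathsf B+\sqrt{1-u}\,\tilde{\mathsf B}\big)[\mathsf k-\tilde{\mathsf k}]\,du .
\]
For piecewise linear interpolations of the two processes this is finite-dimensional Gaussian integration by parts, and the general case follows by dominated convergence. Hence
\begin{equation}\label{eq:interp}
|EF(x+\mathsf B)-EF(x+\tilde{\mathsf B})|\le C|\mathsf k-\tilde{\mathsf k}|_\cV .
\end{equation}

\emph{(c) Proof of (\ref{eq:TV}).} Now split the cells of $\cT^*=\cS\cV$ into the pieces $D$ given by Lemma \ref{lem:pieces} for the grid $\cV$. Put $\epsilon_D:=\sup_D|a-\tilde a|$ and $\epsilon^2:=\sum_D\epsilon_D^2$, so that $\epsilon^2\le6|a-\tilde a|^2_{\cT^*}$. On a piece $D$, let $c=c_D$, let $c'$ be the other endpoint, and let $\Lambda(t):=\kappa^2|\int_c^ta|$. Given $a$, we have
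\begin{equation}\label{eq:bridge}
U(t)=U(c)+\frac{\Lambda(t)}{\Lambda(c')}\big(U(c')-U(c)\big)+\mathsf B(t),\qquad t\in D .
\end{equation}
Here $\mathsf B$ is a continuous centered Gaussian process, independent of the values of $U$ at the endpoints of the pieces. Its covariance vanishes across different pieces, and on $D\times D$ it equals
\[
\mathsf k(s,t)=\min(\Lambda(s),\Lambda(t))-\Lambda(s)\Lambda(t)/\Lambda(c').
\]
Define $\tilde\Lambda$ and $\tilde{\mathsf k}$ from $\tilde a$ in the same way. The ratio $\tilde\Lambda/\Lambda$ lies in $[1/4,4]$ and within $2\epsilon_D$ of $1$. So, on $D$,
\[
\Big|\frac{\Lambda(t)}{\Lambda(c')}-\frac{\tilde\Lambda(t)}{\tilde\Lambda(c')}\Big|\le C\epsilon_D\frac{|t-c|}{|D|},\qquad
|\mathsf k(s,t)-\tilde{\mathsf k}(s,t)|\le C\epsilon_D\min(|s-c|,|t-c|).
\]
The mean of $\varphi$ under $P_a$ is $EF(U)$. We pass from $a$ to $\tilde a$ in (\ref{eq:bridge}) by three changes.

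First, change the law of the increments of $U$ over the pieces. These are independent centered Gaussian variables, and their variances are multiplied by $\tilde\Lambda(c')/\Lambda(c')$. The Kullback--Leibler divergence is at most $C\epsilon^2$. By Pinsker's inequality, $EF(U)$ changes by at most $C\epsilon$.

Second, change the coefficients $\Lambda(t)/\Lambda(c')$. This moves the path by a continuous random function $h$. Since the increment over $D$ has variance at most $2|D|$, Lemma \ref{lem:pieces} gives
\[
E|h|_\cV^2\le C\sum_D\frac{\epsilon_D^2}{|D|}\sum_{I\subset D}\tau_I^2\le C\epsilon^2 .
\]
By (\ref{eq:F}), $EF(U)$ changes by at most $C\epsilon$.

Third, change $\mathsf k$ into $\tilde{\mathsf k}$. By Lemma \ref{lem:pieces},
\[
|\mathsf k-\tilde{\mathsf k}|_\cV^2\le C\sum_D\epsilon_D^2\sum_{I,I'\subset D}\min(\tau_I,\tau_{I'})^2\le C\epsilon^2 .
\]
Applying (\ref{eq:interp}) conditionally on the endpoint values, we see that $EF(U)$ again changes by at most $C\epsilon$. This proves (\ref{eq:TV}).

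\medskip
\emph{(d) Conclusion.} Let $g$ be the function of Lemma \ref{lem:weights}(i), so that $\int g=R$ and $\sum_jg(x_j)^2+\int g'^2=1$. Since $\sup_{I_j^*}g^2\le2g(x_j)^2+2\int_{I_j^*}g'^2$, we have $|g|_{\cT^*}^2\le2$. For $\lambda>0$ and an estimator $T$, put
\[
\Pi(\mathsf w):=P_{\Phi(1+\kappa\mathsf w)}\big(|T-\Gamma_0(\mathsf w)|<\kappa^3\lambda R/2\big).
\]
As $\Gamma_0(\mathsf w+\lambda g)-\Gamma_0(\mathsf w)=\kappa^3\lambda R$, the events that define $\Pi(\mathsf w)$ and $\Pi(\mathsf w+\lambda g)$ are disjoint. By (\ref{eq:TV}), for every path $\mathsf w$,
\[
\Pi(\mathsf w)+\Pi(\mathsf w+\lambda g)\le1+C\lambda .
\]
By the Cameron--Martin theorem, the Kullback--Leibler divergence between the laws of $\mathsf w+\lambda g$ and $\mathsf w$ is $\lambda^2(g(0)^2+\int g'^2)/2$. This is at most $\lambda^2/2$, because $0$ is a node. Hence $E\Pi(\mathsf w+\lambda g)\ge E\Pi(\mathsf w)-\lambda$, and so $E\Pi(\mathsf w)\le1/2+C\lambda$.

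Choose $\lambda$, independently of the grid, so that this bound is at most $7/12$. Since (\ref{eq:Gamma0}) holds with probability at least $11/12$, we get $P(|T-\Gamma|<\kappa^3\lambda R/2)\le2/3$. \EndProof

\subsection{Proof of Proposition \ref{prop:R}}

Any weights with sum one satisfy $\sum_jw_j^2\ge1/J$. By Lemma \ref{lem:grid}(iv), $J\le n^{1/2}$ under (O.1) and $J\le n^{1/4}$ under (O.2). The function $G_w$ has slope one on every cell of $\cT$, so $\int G_w^2\ge\sum_i\Delta_i^3/12$. This gives the lower bounds.

The weights $|I_j^*|$ give $R^2\le\sum_j(|I_j^*|^2+|I_j^*|^3/3)\le\frac43\sum_j|I_j^*|^2\le4\delta/3$. The remaining upper bounds follow from Lemma \ref{lem:grid}(iv), applied with $\iota=1$ and, under (O.2), once more with $\iota=1/2$. \EndProof

\section{Appendix B: some properties of the coarsened grid and of the weights}

Call a run \emph{light} if $H<1$. A single cell is light.

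\begin{Lemma}\label{lem:grid}
Let $\cU$ be a grid with $N$ cells and mesh $\rho$.
\begin{itemize}
\item[(i)] Every block $B$ satisfies $1\le H(B)<3$.
\item[(ii)] Every cell of $\cS\cU$ is a disjoint union of at most three light runs.
\item[(iii)] In a light run of length $L$, the cells longer than $L^2/64$ have total length greater than $L/2$.
\item[(iv)] The grid $\cS\cU$ has at most $\sqrt N$ cells and mesh at most $24\sqrt\rho$. For $0<\iota\le1$,
\[
\sum_{I'\text{ cell of }\cS\cU}|I'|^{1+\iota}\le48\sum_{I\text{ cell of }\cU}|I|^{1+\iota/2}.
\]
\end{itemize}
\end{Lemma}

\Proof (i) Let $B^-$ be $B$ without its last cell, and let $\ell_k^-$ be its lengths as in (\ref{eq:H}). By construction $B^-$ is light, and $\ell_k\le\ell^-_{k-1}$ for $k\ge2$. Hence
\[
H(B)\le1+\sum_{k\ge3}2(k-2)(\ell_{k-1}^-)^2\le1+2H(B^-)<3 .
\]

(ii) Take $B^-$, the last cell of $B$ and, for the last block, the run left over after it. If there is no block, $(0,1]$ is itself light.

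(iii) Otherwise the cells of length at most $L^2/64$ have total length at least $L/2$, so the run has $m\ge32/L$ cells. The length $\ell_k$ is obtained by removing $2k-1$ cells. Thus $\ell_k\ge L/2-2kL^2/64\ge L/4$ for $k\le k_0:=\lfloor8/L\rfloor$. As $k_0-1\ge6/L$, we get $H\ge(L^2/16)\,k_0(k_0-1)/2\ge36/32$, a contradiction.

(iv) A block $B$ with $m$ cells satisfies $1\le H(B)\le(m|B|)^2$. The number of blocks is therefore at most $\sum_B(m|B|)^{1/2}\le\sqrt N$. By (iii), a light run of length $L$ satisfies $L<8\sqrt\rho$ and $L^{1+\iota}\le2\cdot8^\iota\sum|I|^{1+\iota/2}$, where the sum runs over its cells. We conclude with (ii). \EndProof

\begin{Lemma}\label{lem:pieces}
Every cell of $\cS\cU$ can be split into at most six runs of $\cU$, called pieces, with the following property. Each piece $D$ has an endpoint $c_D$ such that the numbers $\tau_I:=\sup_{t\in I}|t-c_D|$, indexed by the cells $I\subset D$ of $\cU$, satisfy
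\[
\sum_{I,I'\subset D}\min(\tau_I,\tau_{I'})^2\le12,\qquad\sum_{I\subset D}\tau_I^2\le8|D| .
\]
\end{Lemma}

\Proof Cut each light run $(u_a,u_{a+m}]$ of Lemma \ref{lem:grid}(ii) at $c=u_{a+\lfloor m/2\rfloor}$, discard an empty half, and set $c_D=c$. Number the cells of a half $D$ starting from the end opposite to $c$. Then $\tau_k$ decreases in $k$ and $\tau_k\le|D|\le1$. By (\ref{eq:H}), $\tau_k\le\ell_{k-1}$ for $k\ge2$, where the $\ell_k$ belong to the light run. Hence
\[
\sum_kk\tau_k^2\le3+\sum_{k\ge3}3(k-2)\ell_{k-1}^2\le6 .
\]
The double sum in the statement equals $\sum_k(2k-1)\tau_k^2\le12$. By monotonicity $k^2\tau_k^2\le12$, so $\tau_k\le\min(|D|,4/k)$. The second bound now follows as in (\ref{eq:ell}). \EndProof

\begin{Lemma}\label{lem:weights}
Let $w$ be the weights in (\ref{eq:est}), and $G=G_w$.
\begin{itemize}
\item[(i)] There is an absolutely continuous function $g$ on $[0,1]$ such that
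\[
\sum_{j=1}^Jg(x_j)^2+\int_0^1g'^2=1,\qquad\int_0^1g=R,\qquad w_j^0=Rg(x_j),\qquad G_{w^0}=-Rg'\ \text{ a.e.}
\]
\item[(ii)] $\sum_jw_j^2+\int G^2\le9R^2$.
\item[(iii)] If $\delta\to0$, then $\max_j|w_j|/R\to0$, $G/R\to0$ weakly in $L^2[0,1]$, and $\liminf R^{-2}\sum_jw_j^2\ge\vartheta^2$.
\end{itemize}
\end{Lemma}

\Proof (i) Equip the Sobolev space $H^1[0,1]$ with the inner product $\langle f,h\rangle_*:=\sum_jf(x_j)h(x_j)+\int f'h'$. Let $f$ represent the functional $h\mapsto\int h$. For any weights $\tilde w$ with sum one, integration by parts gives
\begin{equation}\label{eq:ibp}
\int_0^1h=\sum_j\tilde w_jh(x_j)-\int_0^1G_{\tilde w}h',\qquad h\in H^1[0,1].
\end{equation}
Taking $h=f$ and using the Cauchy--Schwarz inequality, we get $\|f\|_*^2\le\sum_j\tilde w_j^2+\int G_{\tilde w}^2$.

Since $\langle f,1\rangle_*=1$, the weights $\tilde w_j=f(x_j)$ sum to one. For these weights, comparing (\ref{eq:ibp}) with $\int h=\langle f,h\rangle_*$ gives $G_{\tilde w}=-f'$, so equality holds. The minimizer in (\ref{eq:R}) is unique by strict convexity. Hence $R=\|f\|_*$ and $w_j^0=f(x_j)$, and we take $g=f/R$.

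(ii) If $J=1$, then $w=w^0$. Otherwise $\sum_ja_j=0$, $\sum_ja_j^2=1$ and
\begin{equation}\label{eq:pert}
\sup_t|G(t)-G_{w^0}(t)|\le R/\sqrt{J'} .
\end{equation}
The claim follows from the triangle inequality.

(iii) Let $k=\lceil\delta^{-1/2}\rceil$. At one of the $k$ nodes nearest to $t$ we have $|g|\le k^{-1/2}$, and this node lies within $k\delta$ of $t$. Therefore
\[
\sup_t|g(t)|\le k^{-1/2}+(k\delta)^{1/2}\to0 .
\]
As $\int g'^2\le1$, it follows that $g'\to0$ weakly in $L^2$. Since $J\ge1/\delta\to\infty$, the first two claims follow from (i) and (\ref{eq:pert}). Finally, $|\sum_ja_jg(x_j)|\le\int|g'|/\sqrt{J'}\le1/\sqrt{J'}$, so that $R^{-2}\sum_jw_j^2\ge\vartheta^2-2/\sqrt{J'}$. \EndProof

\end{document}
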